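# The Order of the Worst-Case Duality Gap in Two-State Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the order of the worst-case duality gap in the unit commitment model of Bertsekas, Lauer, Sandell, and Posbergh. The model has two-state units with time-invariant data and convex nondecreasing fuel costs, coupled by demand and reserve inequalities. Their estimate of the gap is $2N$ times the cost of starting a unit and running it at minimum output for all $N$ periods. Suppose that a startup and a shutdown together cost at most $S$, and that a period at full output costs at most $C$. We show that the worst-case gap with $I\ge 2$ units is
$$2S+\Theta\big(NC\,\min\{I,\ \log 2N,\ \log(2+S/C)\}\big),$$
where the implied constants are absolute. The upper estimate holds for arbitrary unit sizes and demand curves. The matching examples use units of widely different sizes.

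## I. INTRODUCTION

A utility that schedules its generating units by Lagrangian relaxation judges a schedule by comparing its cost with the optimal dual value $q^*$. This test can be no more accurate than the duality gap $J^*-q^*$, where $J^*$ is the optimal cost. For a problem with $N$ periods, Bertsekas, Lauer, Sandell, and Posbergh [1, Sect. VI] proved that
$$J^*-q^*\le 2N(S^*+NC^*), \tag{1.1}$$
where $S^*$ is the largest startup cost and $C^*$ is the largest one-period fuel cost at minimum output. The number of units does not appear, so the relative gap is small for large systems. However, the estimate deteriorates quickly as the horizon is lengthened or the time step is shortened.

Estimate (1.1) belongs to a family based on the Shapley–Folkman theorem, which includes those of Aubin and Ekeland [2] and Bertsekas and Sandell [3]. These have since been refined [4]–[6] and made algorithmic [7], [8]. When the constraints must hold exactly, the general estimates charge a nonconvexity term for each active coupling constraint, and unit commitment has $2N$ coupling constraints. A Shapley–Folkman estimate tailored to unit commitment is announced in the abstract of [9], and error bounds for a single commitment period are given in [10], [11]. For the related multistage knapsack problem, Bampis, Escoffier, and Teiller [12] bound the number of fractional items by counting the intervals on which a variable is fractional and constant. We count the same objects here.

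Our purpose is to find the true order of the gap in the model of [1], which is restated in Section II. Let $\bar C$ be the largest one-period fuel cost at full output. A special case of our estimate is
$$J^*-q^*\le 2S^*+170\,N\bar C\,(2+\ln N). \tag{1.2}$$
Thus *the $2N$ startup costs in (1.1) are replaced by two, and the factor $2N$ on the fuel cost is replaced by a logarithm*. If $\bar C/C^*$ is bounded, the gain is a factor of order at least $N/\log N$. We also establish the following.

1) The term $\ln N$ can be replaced by the logarithm of the ratio of switching cost to one-period fuel cost (or by zero if that ratio is below one).

2) The general form of the estimate never exceeds (1.1) by more than an absolute factor, however large $\bar C/C^*$ may be.

3) The coefficient 2 is exact and the logarithm is necessary. The worst-case gap is determined, up to an absolute factor in its fuel term, jointly in the number of units, the number of periods, and the two cost levels.

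To our knowledge, neither a logarithmic upper estimate nor a matching lower estimate has been given before.

The argument of [1] rounds all fractional units at once. We instead remove a constant proportion of the fractional intervals at a time, on a progressively coarser time grid. On average, each round adds no switching cost and adds only the fuel of a bounded number of units. The main difficulty is that a change of commitment alters the dispatch in all $N$ periods, while a late round can afford only a few equations. We overcome it by representing each fuel curve by a vector of bounded $\ell_1$ norm.

Several tools are borrowed. Rounding in stages under a limited number of equations is the approach of Beck and Fiala [13] and Beck [14] in discrepancy theory. The fuel curves are represented through the classical Faber–Schauder expansion. Our last rounding step combines the sign functions of Hobby and Rice [15] with the digit-by-digit rounding of Lovász, Spencer, and Vesztergombi [16], randomized as in Doerr [17].

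Section II states the model, and Section III describes the dual and relaxed problems. Section IV estimates the cost of redispatch. Section V reduces the number of fractional intervals, and Section VI removes those that remain. Section VII assembles the upper estimate, Section VIII shows that it is sharp, and Section IX summarizes the results and their limits.

## II. PROBLEM FORMULATION

There are $I$ units and $N$ periods $t=0,\dots,N-1$. We use the following notation for unit $i$.

- $u_i^t$: one if the unit is up in period $t$, and zero if it is down. The initial state $u_i^{-1}\in\{0,1\}$ is given.
- $g_i^t\in[\underline g_i,\bar g_i]$: its output in period $t$ if it is up, where $0\le\underline g_i\le\bar g_i$.
- $g_i^e\ge0$: its contribution to the reserve when it is up.
- $\alpha_i,\beta_i\ge0$: its startup and shutdown costs.
- $C_i(g)$: its fuel cost for one period at output $g$.

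As in [1], $C_i$ is nonnegative, nondecreasing, convex, and piecewise linear on $[\underline g_i,\bar g_i]$. With $a^+=\max\{a,0\}$, the total switching cost is
$$T(u)=\sum_{i,t}\big[\alpha_i(u_i^t-u_i^{t-1})^++\beta_i(u_i^{t-1}-u_i^t)^+\big]. \tag{2.1}$$
The problem is to minimize
$$J(u,g)=T(u)+\sum_{i,t}u_i^tC_i(g_i^t) \tag{2.2}$$
subject to the demand and reserve constraints
$$\sum_iu_i^tg_i^t\ge D^t,\qquad \sum_iu_i^tg_i^e\ge R^t\qquad(t=0,\dots,N-1). \tag{2.3}$$
We assume throughout that the problem is feasible, and we denote its optimal value by $J^*$.

The estimates involve the quantities
$$S^*=\max_i\alpha_i,\qquad C^*=\max_iC_i(\underline g_i),\qquad \bar C=\max_iC_i(\bar g_i),$$
$$W=\max_i\big[C_i(\bar g_i)-C_i(\underline g_i)\big],\qquad \hat S=\max_i\big[\alpha_i+\min\{\beta_i,NC^*\}\big]. \tag{2.4}$$
Note that $C^*\le\bar C$ and $W\le\bar C$, and that $\hat S=S^*$ when shutdowns are free.

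## III. THE DUAL PROBLEM AND THE RELAXED PROBLEM

The dual functional is
$$q(\lambda,\mu)=\min_{u,g}\Big\{J(u,g)+\sum_t\lambda^t\Big(D^t-\sum_iu_i^tg_i^t\Big)+\sum_t\mu^t\Big(R^t-\sum_iu_i^tg_i^e\Big)\Big\}, \tag{3.1}$$
where the minimization ignores (2.3). Its maximum over $\lambda,\mu\ge0$ is $q^*$.

*In bounding the gap from above we may assume that $\alpha_i+\beta_i\le\hat S$ for all $i$.* Indeed, replace each $\beta_i$ by $\min\{\beta_i,NC^*\}$. This preserves the quantities in (2.4) and does not increase $q^*$. It also preserves $J^*$. If a unit whose shutdown cost was lowered is ever shut down, it can instead be kept up from then on, at minimum output in the added periods. This adds at most $NC^*$ in fuel and saves at least $NC^*$. We make the assumption through Section VII.

Call an array $u\in[0,1]^{I\times N}$ *admissible* if
$$\sum_iu_i^t\bar g_i\ge D^t,\qquad\sum_iu_i^tg_i^e\ge R^t\qquad\text{for all }t.$$
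For $v\in[0,1]^I$ with $\sum_iv_i\bar g_i\ge D^t$, the dispatch cost in period $t$ is
$$\Phi^t(v)=\min\Big\{\sum_iv_iC_i(g_i)\ \Big|\ \sum_iv_ig_i\ge D^t,\ \ \underline g_i\le g_i\le\bar g_i\Big\}.$$
For admissible $u$, put
$$G(u)=\sum_t\Phi^t(u^t),\qquad F(u)=T(u)+G(u).$$
Then $J^*$ is the minimum of $F$ over admissible 0–1 arrays.

Linear programming duality gives
$$\Phi^t(v)=\max_{\lambda\ge0}\Big\{\lambda D^t-\sum_iv_i\pi_i(\lambda)\Big\},\qquad \pi_i(\lambda)=\max_{\underline g_i\le g\le\bar g_i}\{\lambda g-C_i(g)\}. \tag{3.2}$$
We have $\pi_i(\lambda)\ge-C^*$ for $\lambda\ge0$. Hence, if $u$ is admissible and $u\le u'\le1$, then $u'$ is admissible and
$$G(u')\le G(u)+C^*\sum_{i,t}\big((u')_i^t-u_i^t\big). \tag{3.3}$$

The following description of $q^*$ is known in essence (compare [1], [18]).

*Property 1: The minimum of $F$ over admissible arrays is $q^*$.*

The minimum in (3.1) is attained with outputs at breakpoints of the $C_i$. Let each unit choose a probability distribution over its finitely many schedules of this kind, and impose (2.3) in expectation. Minimizing the expected cost is a feasible linear program with dual functional $q$, so its value is $q^*$. Given an optimal solution, let $u_i^t$ be the probability that unit $i$ is up in period $t$. Let $g_i^t$ be its conditional mean output when up, chosen arbitrarily if $u_i^t=0$. Then $u$ is admissible, and $F(u)\le q^*$ by Jensen's inequality.

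Conversely, let $u$ be admissible with optimal dispatch $g$. Draw $\xi$ uniformly from $(0,1)$, and run unit $i$ at output $g_i^t$ exactly when $u_i^t>\xi$. The expected cost is $F(u)$, and (2.3) holds in expectation. Taking expectations of the expression in braces in (3.1) gives $q^*\le F(u)$.

We now introduce the objects to be counted. A *plateau* of $u$ consists of a unit $i$ and a maximal interval of periods on which $u_i^t$ is constant and strictly between 0 and 1. Let $n(u)$ be the number of plateaus. Let $V(u)$ be the space of arrays that are constant on each plateau and zero elsewhere, so that $\dim V(u)=n(u)$.

With the convention $\delta_i^{-1}=0$, let $P(u)$ be the polytope of all $\delta\in V(u)$ such that
$$|\delta_i^t|\le\min\{u_i^t,1-u_i^t\},\qquad|\delta_i^t-\delta_i^{t-1}|\le|u_i^t-u_i^{t-1}| \tag{3.4}$$
for all $i$ and $t=0,\dots,N-1$. For $\delta\in P(u)$, the arrays $u\pm\delta$ have entries in $[0,1]$, and
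$$T(u+\delta)+T(u-\delta)=2T(u). \tag{3.5}$$
Each plateau of $u\pm\delta$ is a union of plateaus of $u$. Hence $V(u\pm\delta)\subset V(u)$ and $n(u\pm\delta)\le n(u)$.

*Property 2: Any system of $\rho$ homogeneous linear equations on $V(u)$ has a solution $\delta\in P(u)$ with*
$$n(u+\delta)+n(u-\delta)\le n(u)+\rho. \tag{3.6}$$

Take an extreme point $\delta$ of the nonempty polytope of solutions in $P(u)$. If (3.6) fails, then $V(u+\delta)\cap V(u-\delta)$ has dimension greater than $\rho$, so it contains a nonzero solution $\eta$. An active constraint in (3.4) means that one of the arrays $u\pm\delta$ has an entry equal to 0 or 1, or has two equal consecutive entries. In the first case $\eta$ vanishes at that entry, and in the second its two entries are equal. Thus $\delta\pm\epsilon\eta\in P(u)$ for small $\epsilon>0$, which contradicts extremality.

*Property 3: There is an admissible $u$ with $F(u)=q^*$ and $n(u)\le2N$.*

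Choose a minimizer $u$ of $F$ with the fewest plateaus, and an optimal dispatch $g$ for it. Apply Property 2 to the $2N$ equations
$$\sum_i\delta_i^tg_i^t=0,\qquad\sum_i\delta_i^tg_i^e=0\qquad(t=0,\dots,N-1). \tag{3.7}$$
Both $u\pm\delta$ are admissible and can use the dispatch $g$, so
$$G(u+\delta)+G(u-\delta)\le2G(u). \tag{3.8}$$
By (3.5), both are minimizers of $F$. Therefore $2n(u)\le n(u)+2N$.

## IV. THE COST OF REDISPATCH

To go below $2N$ plateaus we must use fewer equations than (3.7), and so we must allow the dispatch to change. In this section we first bound the resulting loss in one period. We then show how a prescribed number of equations controls the loss in all periods together.

*Property 4: There are vectors $a_1,\dots,a_I$ of a common finite dimension, with $\|a_i\|_1\le12W$, such that*
$$\tfrac12\big[\Phi^t(v+d)+\Phi^t(v-d)\big]\le\Phi^t(v)+\Big\|\sum_id_ia_i\Big\|_\infty \tag{4.1}$$
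*whenever $v\pm d\in[0,1]^I$, $\sum_iv_i\bar g_i\ge D^t$, and $\sum_id_i\bar g_i=0$.*

Let the linear pieces of $C_i$ have lengths $\ell_{is}$ and slopes $\sigma_{is}\ge0$. Then
$$\pi_i(\lambda)=\lambda\bar g_i-C_i(\bar g_i)+\psi_i(\lambda),\qquad\psi_i(\lambda)=\sum_s\ell_{is}(\sigma_{is}-\lambda)^+, \tag{4.2}$$
and $\sum_s\ell_{is}\sigma_{is}\le W$. Write $\Pi_v=\sum_iv_i\pi_i$ and $f=\sum_id_i\psi_i$. Since $\sum_id_i\bar g_i=0$, the functions $\Pi_d$ and $f$ differ by a constant.

Let $\lambda_1$ and $\lambda_2$ attain the maximum in (3.2) for $v+d$ and $v-d$, respectively. Replacing $d$ by $-d$ if necessary, assume that $\lambda_1\le\lambda_2$. Their midpoint $\lambda_0$ satisfies $\lambda_0\le\lambda_2\le2\lambda_0$. The function $\Pi_{v+d}$ is convex, so
$$\Pi_{v+d}(\lambda_1)\ge2\Pi_{v+d}(\lambda_0)-\Pi_{v+d}(\lambda_2).$$
It follows that
$$\begin{aligned}\Phi^t(v+d)+\Phi^t(v-d)&=2\lambda_0D^t-\Pi_{v+d}(\lambda_1)-\Pi_{v-d}(\lambda_2)\\&\le2\big[\lambda_0D^t-\Pi_v(\lambda_0)\big]+2\big[\Pi_d(\lambda_2)-\Pi_d(\lambda_0)\big]\\&\le2\Phi^t(v)+2\big[f(\lambda_2)-f(\lambda_0)\big].\end{aligned} \tag{4.3}$$
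Thus *only the change of $f$ between prices within a factor of two of each other matters*. If $\lambda_0=0$ this change is zero, so assume that $\lambda_0>0$.

We measure the change by families $\mathcal L_0,\mathcal L_1,\dots$ of linear functionals. The family $\mathcal L_0$ consists of the differences $f(2^k)-f(2^{k+1})$, $k\in\mathbb Z$. For $j\ge1$, divide each $[2^k,2^{k+1}]$ into $2^{j-1}$ equal intervals. The family $\mathcal L_j$ consists of the second differences $f(x)+f(x')-2f((x+x')/2)$ over all these intervals $[x,x']$. Put $\epsilon_j=\sup_{e\in\mathcal L_j}|e(f)|$.

Let $f_j$ interpolate $f$ linearly at the points that divide each $[2^k,2^{k+1}]$ into $2^j$ equal parts. Then $f_j\to f$ on $(0,\infty)$, and $|f_j-f_{j-1}|\le\epsilon_j/2$ for $j\ge1$. If $\lambda_0=2^k(1+s)$ with $0\le s<1$, the variation of $f_0$ on $[\lambda_0,2\lambda_0]$ is at most $(1-s)\epsilon_0+s\epsilon_0=\epsilon_0$. Hence
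$$|f(\lambda_2)-f(\lambda_0)|\le\sum_{j\ge0}\epsilon_j. \tag{4.4}$$

Now apply the functionals to $(\sigma-\lambda)^+$. The values of those in $\mathcal L_0$ are nonnegative and sum to $\sigma$. For $j\ge1$, at most one functional in $\mathcal L_j$ is nonzero, namely the one with $x<\sigma<x'$. Its value is
$$\min\{\sigma-x,\ x'-\sigma\}\le\tfrac12(x'-x)\le2^{-j}\sigma.$$
By (4.2), we obtain $\sum_{e\in\mathcal L_j}|e(\psi_i)|\le2^{-j}W$ for every $j\ge0$.

Set $\gamma=\sum_{j\ge0}2^{-j/2}=2+\sqrt2$, and define
$$a_i(e)=\gamma\,2^{j/2}e(\psi_i)\qquad(e\in\mathcal L_j).$$
Then $\|a_i\|_1\le\gamma^2W\le12W$ and $\epsilon_j\le\gamma^{-1}2^{-j/2}\|\sum_id_ia_i\|_\infty$. With (4.3) and (4.4), this gives (4.1).

It remains to discard all but finitely many coordinates. The span of the $a_i$ is finite dimensional, so there is a constant $\kappa$ such that each $a$ in it is a combination of the $a_i$ with coefficients at most $\kappa\|a\|_\infty$ in absolute value. All but finitely many coordinates satisfy $\kappa\sum_i|a_i(e)|\le1/2$. Deleting these leaves $\|a\|_\infty$ unchanged on the span. This proves Property 4.

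We turn to the whole horizon. Given an array $\delta$, put $\delta_i^{-1}=\delta_i^N=0$ and $w^t=\sum_i\delta_i^ta_i$. List the increments $w^t(e)-w^{t-1}(e)$, $t=0,\dots,N$, for the first coordinate $e$, then for the second, and so on. Call the resulting sequence $c_1,c_2,\dots$. Its terms are linear in $\delta$ and sum to zero, and every $w^t(e)$ is one of its partial sums.

Assign a length $\omega_l\ge0$ to each term, let $\Omega=\sum_l\omega_l$, and define
$$h(s)=\sum_{l:\,\omega_l>0}\frac{c_l}{\omega_l}\min\big\{\omega_l,\ (s-\omega_1-\cdots-\omega_{l-1})^+\big\}. \tag{4.5}$$
For an integer $r\ge0$, consider the equations
$$h\Big(\frac{j\Omega}{r+1}\Big)=0\qquad(j=1,\dots,r), \tag{4.6}$$
$$\sum_i\delta_i^t\bar g_i=0,\qquad\sum_i\delta_i^tg_i^e=0\qquad(t=0,\dots,N-1). \tag{4.7}$$

*Property 5: Suppose that $u$ is admissible, that $u\pm\delta$ have entries in $[0,1]$, and that $|c_l|\le\omega_l$ for all $l$. If (4.6) and (4.7) hold, then $u\pm\delta$ are admissible and*
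$$\tfrac12\big[G(u+\delta)+G(u-\delta)\big]\le G(u)+\frac{N\Omega}{2(r+1)}. \tag{4.8}$$

Admissibility follows from (4.7). The function $h$ is 1-Lipschitz, vanishes at $0$ and $\Omega$, and takes every partial sum of the $c_l$ as a value. By (4.6), $|h|\le\Omega/(2(r+1))$ on $[0,\Omega]$. The same bound therefore holds for every $\|w^t\|_\infty$, and summing (4.1) over $t$ gives (4.8).

We shall choose the lengths in two ways. If they are fixed in advance, the equations (4.6) are linear in $\delta$. If instead $\omega_l=|c_l|$, their left sides are *odd and continuous* in $\delta$. In that case the $l$th term of (4.5) is the projection of $c_l$ on $[-x,x]$, where $x=(s-|c_1|-\cdots-|c_{l-1}|)^+$. At $s=j\Omega/(r+1)$, this number $x$ is even and continuous in $\delta$.

## V. REDUCING THE NUMBER OF PLATEAUS

In this section we align the plateaus with a coarse time grid, so that (4.7) reduces to a few equations. Properties 2 and 5 then remove a fixed proportion of the plateaus, at a cost that does not depend on their number.

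For an integer $1\le b\le N$, divide the horizon into $b$ *blocks* of consecutive periods, each of length at most $\lceil N/b\rceil$. Call $u$ *aligned* if each of its plateaus is a union of blocks.

*Property 6: For every admissible $u$ there is an aligned admissible $\tilde u$ with*
$$n(\tilde u)\le n(u),\qquad F(\tilde u)\le F(u)+2n(u)NC^*/b. \tag{5.1}$$

Whenever $u_i$ is nonconstant on a block and takes a fractional value there, replace it on that block by its maximum over the block. The result is aligned. Each such pair of a unit and a block contains an end of a plateau between two of its periods, so there are at most $2n(u)$ pairs. In each of them at most $\lceil N/b\rceil-1\le N/b$ entries are raised, and (3.3) bounds the added fuel cost.

The sequence $\tilde u_i$ arises from $u_i$ by deleting some terms and repeating others in place. Neither operation increases the switching cost or the number of plateaus. This proves (5.1).

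Write $m(u)=(n(u)-2)^+$.

*Property 7: If $u$ is admissible and $n(u)\le2N$, there are admissible $u'$ and $u''$, each with at most $n(u)$ plateaus, such that*
$$\tfrac12\big[m(u')+m(u'')\big]\le\tfrac34m(u),\qquad\tfrac12\big[F(u')+F(u'')\big]\le F(u)+\Delta, \tag{5.2}$$
*where $\Delta=N(18C^*+30W)$.*

If $m(u)=0$, take $u'=u''=u$. Otherwise put $m=m(u)$, $n=m+2$, and
$$b=1+\lfloor m/8\rfloor,\qquad r=\lfloor m/4\rfloor.$$
Then $b\le N$, $n\le9b$, $n\le5(r+1)$, and $2b+r\le2+m/2$. Property 6 gives an aligned $\tilde u$ with $F(\tilde u)\le F(u)+18NC^*$. The arrays in $V(\tilde u)$ are constant on blocks, so for them (4.7) consists of $2b$ equations.

Let $k_i^t$ be the number of plateaus of unit $i$ in $\tilde u$ that begin in period $t$ or end in period $t-1$. Give the increment $w^t(e)-w^{t-1}(e)$ the fixed length $\frac12\sum_ik_i^t|a_i(e)|$. Every $\delta\in P(\tilde u)$ has $|\delta_i^t|\le1/2$, hence $|\delta_i^t-\delta_i^{t-1}|\le k_i^t/2$, and so $|c_l|\le\omega_l$ for all $l$. Since $\sum_{i,t}k_i^t\le2n$, we have $\Omega\le12Wn$.

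Apply Property 2 at $\tilde u$ to the $2b+r$ linear equations (4.6), (4.7), and let $u'=\tilde u+\delta$ and $u''=\tilde u-\delta$. By (3.5) and (4.8), their average cost exceeds $F(\tilde u)$ by at most $6NWn/(r+1)\le30NW$. Moreover,
$$n(u')+n(u'')\le n+2b+r\le4+3m/2.$$
If both arrays have at least two plateaus, this gives $m(u')+m(u'')\le3m/2$. Otherwise one of $m(u')$, $m(u'')$ is zero and the other is at most $m$. This proves (5.2).

We now repeat this step until a prescribed threshold is reached.

*Property 8: Let $\bar m\ge1$ and $B\ge0$. Suppose that $J^*\le F(u)+B$ for every admissible $u$ with $m(u)<\bar m$. Then*
$$J^*-q^*\le B+\Delta(4+x),\qquad x=\log_{4/3}\max\{1,\,2N/\bar m\}. \tag{5.3}$$

Start with the array $u_{(0)}$ of Property 3. Obtain $u_{(k+1)}$ from $u_{(k)}$ by choosing one of the two arrays of Property 7 with equal probability. Then $E\{m(u_{(k)})\}\le2N(3/4)^k$.

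Let $\tau$ be the first index with $m(u_{(\tau)})<\bar m$. Markov's inequality gives $\Pr\{\tau>k\}\le\min\{1,(3/4)^{k-x}\}$. With $s=\lceil x\rceil-x$, it follows that
$$\sum_{k\ge0}\Pr\{\tau>k\}\le x+s+4(3/4)^s\le x+4.$$
The last step holds because $s+4(3/4)^s$ is convex and equals 4 at $s=0$ and $s=1$. Summing (5.2) over the steps taken before $\tau$, we get
$$E\{F(u_{(\min\{k,\tau\})})\}\le q^*+\Delta(x+4).$$
Since $F\ge0$, the hypothesis gives $\Pr\{\tau\le k\}\,J^*\le q^*+\Delta(x+4)+B$. Letting $k\to\infty$ proves (5.3).

## VI. OBTAINING A FEASIBLE SCHEDULE

If $u$ is admissible and has at most two plateaus, then at most two units have fractional entries. Keeping these units up throughout the horizon, as in [1], and using (3.3), we obtain
$$J^*\le F(u)+2(S^*+NC^*). \tag{6.1}$$
Together with Property 8, this is enough for (1.2). When switching costs are moderate, however, it is better to stop the reduction earlier and to round the remaining plateaus with a few additional switches.

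*Property 9: Let $u$ be admissible.*

*a) If $1\le b\le N$ and $n(u)\le4b$, then*
$$J^*\le F(u)+24NC^*+72NW+8b\hat S. \tag{6.2}$$

*b) If $n(u)\le2N$, then*
$$J^*\le F(u)+4N(C^*+\hat S). \tag{6.3}$$

Part b) uses only the ideas of [15]–[17], and it serves to cover the case of small switching costs. Both parts rely on the Borsuk–Ulam theorem [19]: every odd continuous map from the unit sphere of $\mathbb R^{\rho+1}$ to $\mathbb R^\rho$ has a zero.

We begin with a). By Property 6, we may replace $u$ by an aligned array at a cost of at most $8NC^*$. Denote this array again by $u$, and let $n=n(u)$, which we may assume is positive. Put $r=2b$ and $\rho=2b+r=4b$.

A *cell* is a pair of a unit and a block on which $u$ is fractional. Represent the cells by intervals of length one, laid end to end along an interval $[0,p]$. Place them so that the cells of each plateau are adjacent and in time order, and call their union the *segment* of that plateau.

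For a step function $y:[0,p]\to[0,1]$, let $U(y)$ be the array that equals the mean of $y$ on each cell and agrees with $u$ elsewhere. A *break* of $y$ is a jump in the interior of a segment. Values of step functions at isolated points are ignored.

Fix a positive integer $K$. We construct random step functions $y_K,y_{K-1},\dots,y_0$ with three properties.

1) The values of $y_k$ are multiples of $2^{-k}$ in $[0,1]$.

2) Every break of $y_k$ has size exactly $2^{-k}$.

3) The array $U(y_k)$ is admissible.

Let $\nu_k$ be the number of breaks of $y_k$. To define $y_K$, round the height of each plateau up to a multiple of $2^{-K}$. Then $\nu_K=0$, and (3.3) gives $G(U(y_K))\le G(u)+2^{-K}INC^*$.

Suppose that $y_k$ is given, with $k\ge1$, and let $A$ be the set where $2^ky_k$ is odd. For a unit vector $z\in\mathbb R^{\rho+1}$, divide $[0,p]$ into consecutive intervals of lengths $pz_0^2,\dots,pz_\rho^2$. Let $\chi_z$ equal $\operatorname{sign}z_l$ on the interval with index $l$. Define
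$$\eta_z=2^{-k}\chi_z1_A,\qquad\delta_z=U(y_k+\eta_z)-U(y_k).$$
The array $\delta_z$ is constant on blocks and is odd and continuous in $z$. Take $\omega_l=|c_l|$ in (4.5). The left sides of (4.6) and (4.7) are then $r+2b=\rho$ odd continuous functions of $z$, so they vanish together at some $z$. For this $z$, write $\eta=\eta_z$ and $\delta=\delta_z$, and set
$$y_{k-1}=y_k\pm\eta,$$
with each sign chosen with probability $1/2$. Then $U(y_{k-1})=U(y_k)\pm\delta$, and requirements 1) and 3) are preserved.

At a break of $y_k$, exactly one side lies in $A$, so $\eta$ jumps by $\pm2^{-k}$. The break therefore disappears for one sign and doubles for the other. At any other interior point of a segment, $\eta$ jumps by $0$ or $\pm2^{1-k}$, and it has at most $\rho$ such nonzero jumps. Thus 2) is preserved, and
$$E\{\nu_{k-1}\}\le\tfrac12E\{\nu_k\}+\rho.$$
By induction,
$$E\{\nu_k\}\le2\rho\qquad(k=0,\dots,K). \tag{6.4}$$

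Next we bound the fuel cost of this step. Restrict $\eta$ to each segment and extend it by zero. The total variations of these $n$ functions sum to at most $2^{-k}(2n+\nu_k+2\rho)$. Passing to cell means does not increase variation, because the sequence of means is the average, over $s\in(0,1)$, of the sequences of values at the points $l+s$, $l\in\mathbb Z$. Hence
$$\Omega\le12W\sum_i\sum_{t=0}^N|\delta_i^t-\delta_i^{t-1}|\le12W\,2^{-k}(2n+\nu_k+2\rho).$$
By (6.4), the last factor has expectation at most $24b$. Since $r+1>2b$, Property 5 shows that the expected increase of $G$ in this step is at most $72NW\,2^{-k}$. Summing over $k$ gives
$$E\{G(U(y_0))\}\le G(u)+72NW+2^{-K}INC^*. \tag{6.5}$$

The function $y_0$ takes only the values 0 and 1, so at most $\nu_0$ cells have a fractional mean. Rounding these cells up gives an admissible 0–1 array $\hat u$ with
$$G(\hat u)\le G(U(y_0))+\nu_0\lceil N/b\rceil C^*. \tag{6.6}$$

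We compare the switching cost of $\hat u$ directly with that of $u$. On each cell, $\hat u$ equals one of the values of $y_0$ there. So if a segment contains $\nu$ breaks, then $\hat u$ changes at most $\nu$ times within its plateau. The restriction of $\hat u-u$ to this plateau, extended by zero, has variation at most $2+\nu$. Half of its variation is upward and half is downward. Since $a\mapsto a^+$ is subadditive and $\alpha_i+\beta_i\le\hat S$, we obtain
$$T(\hat u)\le T(u)+\hat S(n+\nu_0/2). \tag{6.7}$$

Now take expectations in $J^*\le F(\hat u)$ and use (6.4)–(6.7), together with $\lceil N/b\rceil\le2N/b$. Letting $K\to\infty$ gives
$$J^*\le F(u)+72NW+16NC^*+8b\hat S.$$
Adding the cost $8NC^*$ of alignment proves (6.2).

For b), use the same construction with blocks of one period and $\rho=2N$. No alignment is needed. In place of (4.6) and (4.7), impose the equations (3.7), with $g$ an optimal dispatch for $U(y_k)$. Admissibility is preserved, and by (3.8) the term $72NW$ drops out of (6.5). Inequalities (6.4), (6.6), and (6.7) hold as before. With $E\{\nu_0\}\le4N$ and $n\le2N$, they give (6.3).

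## VII. AN ESTIMATE OF THE DUALITY GAP

We now choose the point at which to stop the reduction of Section V and apply the rounding of Section VI.

*Theorem 1: Consider any feasible problem of the form given in Section II. Let $H>0$ satisfy $H\ge C^*$ and $H\ge\min\{W,\hat S\}$, and put*
$$\Lambda=\min\big\{N,\ \max\{1,\hat S/H\}\big\}.$$
*Then*
$$J^*-q^*\le2S^*+170\,NH\,(2+\ln\Lambda). \tag{7.1}$$

If $\hat S\le H$, then Property 3 and (6.3) give $J^*-q^*\le8NH$. We may therefore assume that $\hat S>H$. Then $W\le H$, so $\Delta\le48NH$. Note that $48/\ln(4/3)<167$.

Suppose first that $\hat S\ge NH$, so that $\Lambda=N$. By (6.1), Property 8 applies with $\bar m=1$ and $B=2S^*+2NH$. It gives
$$J^*-q^*\le2S^*+NH\big(194+167\ln(2N)\big)\le2S^*+NH(310+167\ln\Lambda).$$

Suppose next that $H<\hat S<NH$, so that $\Lambda=\hat S/H$. Take $b=\lceil N/\Lambda\rceil$. Then $b\le N$ and $b\hat S\le2NH$. If $m(u)<2b$, then $n(u)\le4b$. So by (6.2), Property 8 applies with $\bar m=2b$ and $B=112NH$. Since $2N/\bar m\le\Lambda$, it gives
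$$J^*-q^*\le NH(304+167\ln\Lambda).$$
In every case (7.1) follows, and the theorem is proved.

Every $H>\bar C$ is allowed, and letting $H$ decrease to $\bar C$ yields (1.2). Every $H>S^*+NC^*$ is also allowed, and it gives $\Lambda=1$. Thus the best bound (7.1) is never more than an absolute multiple of (1.1).

To express the result in relative terms, suppose that $\bar C>0$ and $q^*\ge cIN\bar C$ for some $c>0$. Then (1.2) gives
$$\frac{J^*-q^*}{q^*}\le\frac1{cI}\Big[\frac{2S^*}{N\bar C}+170(2+\ln N)\Big]. \tag{7.2}$$
If $c$ is fixed and $S^*/(N\bar C)$ is bounded, *the relative gap tends to zero as soon as the number of units grows faster than $\log 2N$*. When $C^*$ and $\bar C$ are comparable, the same calculation with (1.1) requires it to grow faster than $N$.

## VIII. WORST-CASE EXAMPLES

In this section we construct systems whose gap has the order given by Theorem 1, and we account for the effect of a small number of units. Let $\Gamma(I,N,S,C)$ be the supremum of $J^*-q^*$ over all feasible problems of Section II with at most $I$ units and $N$ periods, in which
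$$\alpha_i+\beta_i\le S,\qquad C_i(\bar g_i)\le C\qquad\text{for all }i.$$

*Theorem 2: Let $I\ge2$, $N\ge1$, $S\ge0$, and $C>0$. Put*
$$\Lambda=\min\big\{N,\ \max\{1,S/C\}\big\},\qquad\theta=\min\{I,\ 2+\ln\Lambda\}.$$
*Then*
$$2S+\tfrac14NC\,\theta\ \le\ \Gamma(I,N,S,C)\ \le\ 2S+170\,NC\,\theta. \tag{8.1}$$

For the upper bound, Theorem 1 with $H=C$ leaves only the inequality $\Gamma\le2S+INC$ to be shown. Consider the linear program
$$\min\Big\{\sum_i\alpha_i(1-u_i^{-1})v_i\ \Big|\ v\in[0,1]^I,\ \ \sum_iv_i\bar g_i\ge\max_tD^t,\ \ \sum_iv_ig_i^e\ge\max_tR^t\Big\}.$$
If $u$ minimizes $F$, then $v_i=\max_{t\ge0}u_i^t$ is feasible and has cost at most $T(u)\le q^*$. A basic optimal solution has at most two fractional components. Run the units in its support, and those initially up, at full output throughout. This schedule is feasible and costs at most $q^*+2S+INC$.

The lower bound starts from the familiar knapsack example in which a small residual demand forces the use of a whole unit. We repeat that example at many time scales. Let
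$$M=\min\big\{\lfloor I/2\rfloor-1,\ \ (\lceil\log_2\Lambda\rceil-1)^+\big\}. \tag{8.2}$$
If $M\ge1$, then $2^M<\Lambda$, so $2^M\le N-1$ and $2^MC\le S$.

For $0\le k\le M$, let $Z_k$ be the set of periods divisible by $2^k$, including period 0. Let $Z_{M+1}$ be empty, and let $\ell(t)$ be the largest $k$ with $t\in Z_k$. Fix $0<\epsilon<1/4$, and put
$$p_k=\epsilon^{2k},\qquad\zeta=\epsilon^{2M+2},\qquad D^t=\sum_{k<\ell(t)}p_k+\epsilon p_{\ell(t)},\qquad R^t=D^t/\zeta.$$

The system has two groups of units, each indexed by $k=0,\dots,M$. Every unit is initially down and has a fixed output, fuel cost $C$, and no shutdown cost. Its startup cost is $(2^k-1)C$ if $k<M$, and $S$ if $k=M$. The groups differ as follows.

- In the first group, unit $k$ has output $p_k$ and reserve contribution $p_k$.
- In the second group, unit $k$ has output $\zeta p_k$ and reserve contribution $p_k/\zeta$.

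After the reserve constraint is multiplied by $\zeta$, the constraints (2.3) say that, for each group,
$$\sum_kp_ku_k^t+\zeta\sum_kp_k\tilde u_k^t\ge D^t, \tag{8.3}$$
where $u$ refers to that group and $\tilde u$ to the other. They hold when all units are up.

*In every feasible schedule, unit $k$ of each group is up throughout $Z_k$.* If it were down in a period with $\ell(t)\ge k$, the left side of (8.3) would be at most
$$\sum_{j<k}p_j+2\epsilon^2p_k+2\zeta\ \le\ \sum_{j<k}p_j+4\epsilon^2p_k\ <\ \sum_{j<k}p_j+\epsilon p_k\ \le\ D^t.$$
Let $\phi_k(Z)$ be the least cost of a schedule in which unit $k$ is up throughout $Z$. We have shown that $J^*\ge2\sum_k\phi_k(Z_k)$.

Now let unit $k$ of each group follow a cheapest schedule covering $Z_k$ with probability $\epsilon$, and a cheapest schedule covering $Z_{k+1}$ otherwise. In period $t$, the units with $k<\ell(t)$ are certainly up, and unit $\ell(t)$ is up with probability at least $\epsilon$. Thus (8.3) holds in expectation, and by (3.1) the expected cost is at least $q^*$. Hence
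$$J^*-q^*\ge2(1-\epsilon)\sum_{k=0}^M\big[\phi_k(Z_k)-\phi_k(Z_{k+1})\big]. \tag{8.4}$$

Between two consecutive required periods, a cheapest schedule either stays up or shuts down and restarts. For $k<M$, restarting is optimal for both $Z_k$ and $Z_{k+1}$. For $k=M$, staying up is optimal. Therefore
$$\phi_k(Z_k)-\phi_k(Z_{k+1})=2^kC\big(|Z_k|-|Z_{k+1}|\big)\qquad(k<M),$$
$$\phi_M(Z_M)-\phi_M(Z_{M+1})=S+C+2^MC\big(|Z_M|-1\big).$$
The sum in (8.4) thus equals $S+C+C\sum_{t=1}^{N-1}2^{\ell(t)}$.

Since $2^\ell=1+\sum_{k=1}^{\ell}2^{k-1}$, we have
$$\sum_{t=1}^{N-1}2^{\ell(t)}=N-1+\sum_{k=1}^M2^{k-1}\Big\lfloor\frac{N-1}{2^k}\Big\rfloor\ \ge\ N-1+\frac{MN}4.$$
For the inequality, note that $a=\lfloor(N-1)/2^k\rfloor$ is at least one, so $2^{k+1}a\ge2^k(a+1)\ge N$. Letting $\epsilon\to0$ in (8.4), we obtain
$$\Gamma(I,N,S,C)\ge2S+NC(2+M/2).$$

By (8.2), either $M\ge(I-3)/2$ or $M\ge\log_2\Lambda-1$. In both cases $2+M/2\ge\theta/4$. This completes the proof of Theorem 2.

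## IX. SUMMARY AND EXTENSIONS

For the two-state model of [1], the worst-case duality gap equals $2S$ plus the cost of running $\Theta(\theta)$ units for the whole horizon, with $\theta$ as in Theorem 2. Letting $C\to0$ in (8.1) shows that the coefficient 2 is exact. If a fixed horizon is divided ever more finely, then $S>0$ and $NC$ remain constant. The worst-case gap over systems of all sizes then grows like $\log N$, whereas (1.1) grows like $N$.

The constant 170 has not been optimized. The improvement is in the order of growth, and for $N=24$ with moderate startup costs, (1.1) is numerically smaller than (7.1). The steps leading to (1.2) require only extreme points of polytopes, but Property 9 is an existence result, and we make no claim about computation time.

Two questions remain open. First, the examples of Section VIII use widely different unit sizes, and we do not know whether the logarithm is necessary when the ratio of sizes is bounded. Second, our proofs use time-invariant unit data and the freedom to bring additional units up in any period. They do not cover minimum up and down times, ramping limits, or demand constraints in equality form.
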